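# Short Proofs of Oscillation Lower Bounds for Approximation by Sigmoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montaña and Borges bound the distance from a class $K\subset L^1([0,1]^s)$ to the networks with $n$ sigmoidal neurons from below by $\frac mp\,j(K,m)$, where $j$ measures oscillation at $m$ sites. Their definition uses point values, while their application uses integrals over the cubes of a grid. Read literally the statement is false, and we give a counterexample. We then prove it, with $p=3$, under the normalization that their argument uses. For grids, the proof needs only Rolle's theorem and one explicit sign sequence. For arbitrary points or boxes, a nearest point argument replaces the theory of connected components used in earlier proofs.

**Key words:** Sigmoidal Networks, Approximation Theory, Sign Sequences

## 1 Introduction

Networks with one hidden layer of sigmoidal neurons are dense in the usual function spaces ([4, 6]). Density leaves open how many neurons a given accuracy requires. Lower bounds for this number are delicate when the weights are unbounded and may depend discontinuously on the target.

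Warren ([15]) introduced a method suited to this situation. If the approximants realize few sign sequences, then some sequence is far from all of them, and a target following it is badly approximated. Montaña and Borges ([14]) adapt this method to sigmoidal networks. They attribute the required count of sign sequences to Khovanskii's bound on the connected components of Pfaffian manifolds, and omit the details.

Two complete routes to such a count are known. One goes through o-minimality ([11]). The other, due to Karpinski and Macintyre ([7]), has three stages. Warren's decomposition theorem reduces sign sequences to components of manifolds, components are reduced to nondegenerate solutions of equations, and these are counted by Khovanskii's theorem ([8]). Lotz and Natarajan ([10]) have recently given a self-contained account of the last two stages.

We simplify the proof at two levels.

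* **Grids.** This is the only case applied in [14], and here no sign sequences need to be counted. Integrating a network over all variables but one leaves a function with boundedly many zeros, so the network cannot follow alternating stripes. Zero counting for univariate networks (see [5]) and clearing the denominators of sigmoids ([1, 9]) are familiar. The added observation is that they survive the integration.
* **Arbitrary points and boxes.** We replace the first two stages above by one paragraph, which represents each sign sequence by a nearest point. This is a form of the critical point method of real algebraic geometry (see [2]). We do not eliminate the third stage. We prove the crude form that we need, by Khovanskii's own argument.

Beyond calculus, the general proof uses three textbook facts: Sard's theorem, the fact that a compact one-dimensional manifold without boundary is a finite union of circles (both in [13]), and Bézout's inequality. The proof for grids uses none of them.

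Section 2 states the results. Section 3 counts sign sequences. Section 4 proves the lower bounds and gives the counterexample; Section 4.1, on grids, is independent of Section 3. Section 5 treats Lipschitz classes.

## 2 Main Results

Let $n,s\ge1$ and $\sigma(t)=1/(1+e^{-t})$. Denote by $\Pi_{n,s}$ the set of networks
$$\Phi(x)=\sum_{k=1}^n a_k\,\sigma(w_k\cdot x+b_k),\qquad a_k,b_k\in\mathbb R,\quad w_k\in\mathbb R^s .$$
They have $W=n(s+2)$ parameters $\theta=(a,b,w)$. Let $X\supset\Pi_{n,s}$ be a vector space of functions on $[0,1]^s$ with a seminorm $\|\cdot\|$. The main example is $L^1([0,1]^s)$. For nonempty $K\subset X$ put
$$\varepsilon_{n,s}(K)=\sup_{f\in K}\ \inf_{\Phi\in\Pi_{n,s}}\|f-\Phi\|.$$
A *box* is a product of $s$ nondegenerate closed subintervals of $[0,1]$.

**Definition 1.** A *test family* consists of linear functionals $T_1,\dots,T_m$ on $X$ that are either all point evaluations or all Lebesgue integrals over boxes. The invariant $j(K,m)$ is the supremum of the $\delta\ge0$ for which some test family satisfies:

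1. $\sum_i|T_ig|\le\|g\|$ for every $g\in X$.
2. For each $\tau\in\{-1,1\}^m$, some $f\in K$ has $\tau_iT_if\ge\delta$ for all $i$.

The supremum of the empty set is taken to be $0$.

**Theorem 1.** *Let $\nu=2^s(s+1)n$. For every $m\ge200(\nu W)^2$ and every nonempty $K\subset X$,*
$$\varepsilon_{n,s}(K)\ \ge\ \frac m3\,j(K,m).\tag{1}$$
*If only point evaluations are allowed in Definition 1, one may take $\nu=n$.*

Theorem 1 of [14] asserts (1) for compact $K\subset L^1$, with an unspecified constant $p$ in place of $3$ and an unspecified threshold depending on $n$ and $s$.

*Remark 1.* In [14] the invariant is defined with point evaluations, and the norm condition is written only for $f\in K$. Read in that way, the theorem is false (Proposition 1). The proof in [14] applies the norm condition to $f-\Phi$, so it needs condition 1 as stated here. Point evaluations satisfy condition 1 for discrete norms such as $\sum_i|g(x_i)|$, but never for the Lebesgue $L^1$ norm. Integrals over boxes with disjoint interiors do satisfy it in $L^1$, and Section 5 of [14] switches to such integrals. Theorem 1 covers both kinds of functional, with no restriction on the position of the sites.

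A *grid* is a subdivision of $[0,1]^s$ into boxes by hyperplanes parallel to its faces. Let $j_{\rm grid}(K,m)$ be the invariant obtained by allowing only the integrals over the $m$ boxes of a grid. The next statement has a larger threshold than Theorem 1 and a much simpler proof.

**Theorem 2.** *Let $N=2^{s-1}n$ and $Z=2^N+s$. For every $m\ge(6Z)^s$ and every nonempty $K\subset L^1([0,1]^s)$,*
$$\varepsilon_{n,s}(K)\ \ge\ \frac m3\,j_{\rm grid}(K,m).$$

The lemmas behind Theorem 1 also give the following application.

**Corollary 1.** *For $0<\alpha\le1$, let $H_{\alpha,s}$ consist of the functions on $[0,1]^s$ with $|f|\le1$ and $|f(x)-f(x')|\le|x-x'|^\alpha$. There is $c_s>0$ such that, in $L^1$,*
$$\varepsilon_{n,s}(H_{\alpha,s})\ \ge\ c_s\,\big(n\log(n+1)\big)^{-\alpha/s}\,\frac{s!}{(1+\alpha)\cdots(s+\alpha)} .$$

*Remark 2.* Rates of this form are due to Maiorov and Meir ([12]). The corollary in [14] is stated without the logarithm. Its derivation would need a threshold for $m$ linear in $n$, which is not established there. We do not claim that stronger corollary.

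## 3 Sign sequences on the space of parameters

Let $F:\mathbb R^d\to\mathbb R^d$ be smooth. A point $z$ is *regular* if $\det DF(z)\ne0$. Write $\mathcal N(F)$ for the supremum, over all values $y$, of the number of regular points in the fibre $F^{-1}(y)$. Bézout's inequality says that for polynomial $F$, the number $\mathcal N(F)$ is at most the product of the degrees of the components ([3, Lemma 11.5.1]). Sard's theorem says that almost every value of a smooth map between manifolds is a regular value.

Put $\operatorname{sgn}t=1$ for $t>0$ and $\operatorname{sgn}t=-1$ for $t\le0$.

### 3.1 One nearest point for each sign sequence

**Lemma 1.** *Let $\Phi_1,\dots,\Phi_m$ be smooth functions on $\mathbb R^W$. For $I\subset\{1,\dots,m\}$ put $\Phi_I=(\Phi_i)_{i\in I}$ and*
$$\Lambda_I(\theta,\lambda)=\Big(\theta-\sum_{i\in I}\lambda_i\nabla\Phi_i(\theta),\ \Phi_I(\theta)\Big),\qquad(\theta,\lambda)\in\mathbb R^W\times\mathbb R^I .$$
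*If $\mathcal N(\Lambda_I)\le B$ whenever $|I|\le W$, then $(\operatorname{sgn}\Phi_i(\theta))_{i\le m}$ takes at most $(2m+1)^WB$ values.*

*Proof.* Choose a witness $\theta$ for each sequence $\tau$ that occurs. Let $\eta>0$ be smaller than all positive values of the $\Phi_i$ at these witnesses. For any levels $0<c_i^-<c_i^+<\eta$, the corresponding sets
$$C_\tau=\{\theta:\ \Phi_i(\theta)\ge c_i^+\text{ if }\tau_i=1,\quad\Phi_i(\theta)\le c_i^-\text{ if }\tau_i=-1\}$$
are closed, nonempty and pairwise disjoint. By Sard's theorem we can choose the levels and a point $v\in\mathbb R^W$ so that, for every $I$ and every $c\in\prod_{i\in I}\{c_i^-,c_i^+\}$, the value $c$ is regular for $\Phi_I$ and $(v,c)$ is regular for $\Lambda_I$.

Let $\theta_\tau$ be a point of $C_\tau$ nearest to $v$. Let $I$ index the constraints that hold with equality there, and put $c=\Phi_I(\theta_\tau)$. The gradients of these constraints are independent, so $|I|\le W$. The Lagrange multiplier rule gives $\lambda$ with $\Lambda_I(\theta_\tau,\lambda)=(v,c)$. There are at most $(2m+1)^W$ pairs $(I,c)$ with $|I|\le W$, and each accounts for at most $B$ of the distinct points $\theta_\tau$. ∎

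### 3.2 Counting the nearest points

The next lemma and the idea of its proof are Khovanskii's ([8]; see [10] for sharper constants). Since a crude bound suffices, we can lift all the transcendental functions at once and track a single sum of degrees.

**Lemma 2.** *Let $\varphi_1,\dots,\varphi_q$ be smooth on $\mathbb R^d$, with each first partial derivative of $\varphi_j$ a polynomial of degree at most $2$ in $\varphi_1,\dots,\varphi_j$. Let $F(z)=P(z,\varphi(z))$, where $P:\mathbb R^{d+q}\to\mathbb R^d$ is polynomial of degree at most $4$. Then*
$$\mathcal N(F)\le2^{(q+2)(d+q+1)}.$$

*Proof.* Take finitely many, say $R$, regular points in a fibre of $F$. Put $D=d+q+1$ and define $G:\mathbb R^D\to\mathbb R^D$ by
$$G(z,y,t)=\big(|z|^2+|y|^2+t^2,\ P(z,y),\ y_1-\varphi_1(z),\dots,y_q-\varphi_q(z)\big).$$
Where $y=\varphi(z)$, its Jacobian determinant is $\pm2t$ times that of $F$. Fixing a large value of the first component, we therefore obtain $R$ regular points in one fibre of $G$. For $j=q,\dots,1$ in turn, we replace the component $g=y_j-\varphi_j$ by a polynomial while keeping this property.

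Write the current map as $(H,g)$, up to the order of its components. By the inverse function theorem, all nearby fibres also contain $R$ regular points. By Sard's theorem we may thus assume that the value $(h,c)$ is regular for $(H,g)$ and that $h$ is regular for $H$. The curve $\Gamma=H^{-1}(h)$ lies on a sphere, so it is a finite union of circles.

The cofactors of the Jacobian matrix of $H$ form a nowhere vanishing tangent field on $\Gamma$. The derivative of any function $u$ along this field is the Jacobian determinant of $(H,u)$. Hence the zeros of $g-c$ on $\Gamma$ are simple and finite in number, and the Jacobian determinant of $(H,g)$ has opposite signs at consecutive zeros on a circle.

At these zeros, $\varphi_l=y_l-\text{const}$ for every $l\le j$, with constants fixed by $(h,c)$. Substituting this into the Jacobian matrix gives a polynomial $J$ that agrees with the determinant at all the zeros. So $J$ changes sign along each arc between consecutive zeros, and there are at least $R$ such arcs. Every sufficiently small regular value of $J|_\Gamma$ is attained inside each arc. Thus $(H,J)$ has $R$ regular points in one fibre, as required.

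To bound degrees, give weight $4$ to each component of $G$. Each $J$ has degree at most the current total weight, and we assign it that weight. The total at most doubles at each step. The final map is therefore polynomial, with degrees summing to at most $2^{q+2}D$. Bézout's inequality and the inequality of arithmetic and geometric means give $R\le2^{(q+2)D}$. ∎

We also need the standard estimate for Hamming balls.

**Lemma 3.** *If $A\subset\{-1,1\}^m$ has at most $2^{m/13}$ elements, then some $\tau\in\{-1,1\}^m$ differs from every element of $A$ in more than $m/3$ places.*

*Proof.* The number of sequences within distance $m/3$ of a given one is
$$\sum_{i\le m/3}\binom mi\le2^{m/3}\sum_{i=0}^m\binom mi2^{-i}=\big(3\cdot2^{-2/3}\big)^m<2^{12m/13}.$$
So the balls of radius $m/3$ about the elements of $A$ do not cover $\{-1,1\}^m$. ∎

## 4 Lower bounds for $\varepsilon_{n,s}$

Put $\sigma_0=\sigma$, and let $\sigma_l$ be a primitive of $\sigma_{l-1}$. If $Q\subset\mathbb R^l$ is a box and $u\in\mathbb R^l$ has no zero coordinate, integration in one variable at a time gives
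$$\int_Q\sigma(u\cdot x+b)\,dx=\frac1{u_1\cdots u_l}\sum_{v\text{ vertex of }Q}\pm\,\sigma_l(u\cdot v+b).\tag{2}$$
The signs do not depend on $u$ or $b$.

### 4.1 Grids: proof of Theorem 2

Take a grid of $m$ boxes and a number $\delta$ satisfying condition 2. In some direction, say the first, the grid has $r\ge m^{1/s}\ge6Z$ consecutive intervals $E_1,\dots,E_r$. Give the sign $(-1)^i$ to all $m/r$ boxes of the slab $S_i=E_i\times[0,1]^{s-1}$. Condition 2 provides $f\in K$ with
$$(-1)^i\int_{S_i}f\ \ge\ m\delta/r\qquad(1\le i\le r).$$
We show that $\|f-\Phi\|\ge m\delta/3$ for every network $\Phi$. By continuity we may assume that no weight $w_{kj}$ is zero.

Put $\phi(t)=\int_{[0,1]^{s-1}}\Phi(t,x')\,dx'$, with $\phi=\Phi$ if $s=1$. By (2), the derivative $\phi^{(s-1)}$ is a linear combination of $N$ functions $\sigma(ut+b)$. Multiplying it by their $N$ positive denominators gives a linear combination of at most $2^N$ exponentials $e^{\gamma t}$. Such a sum vanishes identically or has fewer than $2^N$ real zeros: divide by one exponential, differentiate, and apply Rolle's theorem and induction. In the first case $\phi$ is a polynomial of degree less than $s$. In the second, Rolle's theorem allows $\phi$ at most $s-1$ more zeros than $\phi^{(s-1)}$. So either $\phi\equiv0$ or $\phi$ has fewer than $Z$ zeros.

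Call $S_i$ *wrong* if $(-1)^i\int_{E_i}\phi\le0$. If $\phi\equiv0$, every slab is wrong. Otherwise, form $\lfloor r/2\rfloor$ disjoint pairs of adjacent slabs. If neither slab of a pair is wrong, then $\phi$ vanishes in the interior of the union of their intervals. Hence at least
$$\lfloor r/2\rfloor-(Z-1)\ \ge\ r/2-Z\ \ge\ r/3$$
slabs are wrong. On each of them $\int_{S_i}|f-\Phi|\ge m\delta/r$, and summing gives the claim. ∎

### 4.2 Arbitrary points and boxes: proof of Theorem 1

Take a test family and a number $\delta$ as in Definition 1. For evaluations at points $x_i$, put $l=0$ and $V_i=\{x_i\}$, with the sign $+$. For boxes, put $l=s$ and let $V_i$ be the vertex set of the $i$-th box, with the signs in (2). Define
$$\Phi_i(\theta)=\sum_{k=1}^na_k\sum_{v\in V_i}\pm\,\sigma_l(w_k\cdot v+b_k).$$
If a network $\Phi$ has no zero weight $w_{kj}$, then $(T_i\Phi)_i=(\Phi_i(\theta))_i$ for some $\theta$. For boxes, this follows by absorbing the factor in (2) into $a_k$.

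Let $|I|\le W$. List the functions $\sigma_j(w_k\cdot v+b_k)$, for $0\le j\le l$, $k\le n$ and $v\in\bigcup_{i\in I}V_i$, in order of increasing $j$. There are $q\le\nu W$ of them. They satisfy the hypothesis of Lemma 2, because $\sigma_0'=\sigma_0-\sigma_0^2$ and $\sigma_j'=\sigma_{j-1}$ for $j\ge1$. The map $\Lambda_I$ has degree at most $4$ in these functions and its $d\le2W$ variables. Since $W\ge3$,
$$\log_2\mathcal N(\Lambda_I)\le(\nu W+2)(\nu W+2W+1)\le6(\nu W)^2 .$$
From $m\ge200(\nu W)^2\ge1800$ we get $W\le\sqrt m/14$ and $\log_2(2m+1)\le\sqrt m/3$. By Lemma 1, the binary logarithm of the number of sign sequences of the $\Phi_i$ is at most
$$W\log_2(2m+1)+6(\nu W)^2\le\frac m{42}+\frac{3m}{100}<\frac m{13}.$$

Lemma 3 now gives $\tau$ such that every network without zero weights has $\tau_iT_i\Phi\le0$ for more than $m/3$ indices $i$. This is a closed condition on the parameters, so it holds for all networks. Let $f\in K$ correspond to $\tau$ in condition 2. At each of those indices $|T_i(f-\Phi)|\ge\delta$. By condition 1,
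$$\|f-\Phi\|\ \ge\ \sum_i|T_i(f-\Phi)|\ \ge\ m\delta/3 .$$
Taking the supremum over $\delta$ proves (1). ∎

### 4.3 Why the definition needs care

**Proposition 1.** *Fix any integers $n,s,m,p\ge1$ and use the Lebesgue $L^1$ norm. Under either of the following changes to Definition 1, the inequality $\varepsilon_{n,s}(K)\ge\frac mp\,j(K,m)$ fails for some finite set $K$ of continuous functions.*

*(a) Point evaluations are used, and condition 1 is required only on the span of $K$, or is replaced by $\sum_i|f(x_i)|\le1$ for $f\in K$.*

*(b) Condition 1 is kept, but arbitrary bounded functionals on $L^1$ are allowed.*

*Proof.* Choose distinct numbers $b_\tau$ for $\tau\in\{-1,1\}^m$. Put $\Psi_\tau(x)=\sigma(t+b_\tau)$, where $t$ is the first coordinate of $x$. These networks are linearly independent, since as rational functions of $e^t$ they have distinct poles. So for some $\gamma\in(0,1]$ we have $\|\sum c_\tau\Psi_\tau\|\ge2\gamma\sum|c_\tau|$ for all coefficients $c_\tau$.

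(a) Fix distinct points $x_1,\dots,x_m$. Modify $\Psi_\tau$ near them to get a continuous $f_\tau$ with $f_\tau(x_i)=\gamma\tau_i/m$ and $\|f_\tau-\Psi_\tau\|<\gamma/p$. Let $K=\{f_\tau\}$. Then $\sum_i|f_\tau(x_i)|\le1$, and every $g=\sum c_\tau f_\tau$ satisfies
$$\sum_i|g(x_i)|\le\gamma\sum|c_\tau|\le\|g\| .$$
Thus $j(K,m)\ge\gamma/m$, while $\varepsilon_{n,s}(K)<\gamma/p$.

(b) The Hahn–Banach theorem gives a bounded linear map $T:L^1\to\ell_1^m$ with $T\Psi_\tau=\tau$ for all $\tau$. For $K=\{\Psi_\tau\}$, the map $T/\|T\|$ shows that $j(K,m)>0$, while $\varepsilon_{n,s}(K)=0$. ∎

## 5 Lipschitz classes in the $L^1$ norm

We prove Corollary 1. Lemma 2 is not needed, because on equally spaced points a substitution of Bartlett and Williamson ([1]) makes the problem polynomial.

Let $m=r^s$ and consider the points $i/r$ with $i\in\{0,\dots,r-1\}^s$. Put $\beta_k=e^{-b_k}$ and $u_{kj}=e^{-w_{kj}/r}$. Then $\Phi(i/r)$ has the sign of
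$$\sum_ka_k\prod_{l\ne k}\big(1+\beta_l\,u_{l1}^{i_1}\cdots u_{ls}^{i_s}\big),$$
a polynomial of degree at most $nsr$ in $W$ variables. By Lemma 1 and Bézout's inequality, there are at most $\big((2m+1)(nsr)^2\big)^W$ sign sequences. This is at most $2^{m/13}$ once $m\ge C_s\,n\log(n+1)$, for a suitable constant $C_s$. Take the least $r$ satisfying this last inequality, and take $\tau$ from Lemma 3.

Let $Q=[0,1/r]^s$ and $\psi(t)=\frac12\operatorname{dist}(t,\partial Q)^\alpha$. As in [14], up to the factor $\frac12$, define $h(i/r+t)=\tau_i\psi(t)$ for $t\in Q$. Then $h\in H_{\alpha,s}$. Within a cube this follows from $|a^\alpha-b^\alpha|\le|a-b|^\alpha$. If $x$ and $x'$ lie in different cubes, each is within $|x-x'|$ of the boundary of its own cube, so $|h(x)|+|h(x')|\le|x-x'|^\alpha$.

For every network $\Phi$ and every $t\in Q$, the translate $\Phi(\cdot+t)$ is again a network. Hence $\tau_i\Phi(i/r+t)\le0$ for more than $m/3$ indices $i$, and
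$$\|h-\Phi\|=\int_Q\sum_i\big|\tau_i\psi(t)-\Phi(i/r+t)\big|\,dt\ \ge\ \frac m3\int_Q\psi .$$
For $0\le u\le1$, the points at distance more than $u/(2r)$ from $\partial Q$ fill a fraction $(1-u)^s$ of $Q$. Therefore
$$\frac m3\int_Q\psi=\frac{(2r)^{-\alpha}}6\int_0^1\alpha u^{\alpha-1}(1-u)^s\,du=\frac{(2r)^{-\alpha}}6\cdot\frac{s!}{(1+\alpha)\cdots(s+\alpha)} .$$
Since $r=O_s\big((n\log(n+1))^{1/s}\big)$, the corollary follows. ∎
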